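# No Fixed Isolation Function Makes Pareto Optimization as Good as Greedy Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

Pareto optimization for subset selection (POSS) is often regarded as a safe replacement for greedy selection. It has a free parameter, the isolation function, which decides which subsets compete. We ask whether some isolation function, chosen independently of the criterion, lets POSS match the greedy algorithm on every instance in polynomial time. We prove that none does, however many classes it creates. Fix any exponent $c$, and take the budget $k$ and then the number of variables $n$ sufficiently large. For every such isolation function, there is a monotone submodular criterion that greedy selection solves exactly, while $n^c$ iterations of POSS almost always achieve a ratio of at most $1-1/e+\epsilon$. The constant $1-1/e$ is tight. For monotone criteria whose submodularity ratio along the greedy solution is close to 1, the ratio of POSS can be arbitrarily small. For the two isolation functions proposed with POSS, the latter failure already occurs in sparse regression. This disproves the approximation guarantee originally stated for the method.

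## 1 Introduction

Subset selection asks for $k$ out of $n$ variables that maximize a criterion $f$. The standard method is greedy selection, known in sparse regression as forward regression (FR). It achieves the ratio $1-1/e$ for monotone submodular criteria [11]. More generally, Das and Kempe [3] proved the ratio $1-e^{-\gamma}$, where $\gamma$ is the submodularity ratio with respect to the greedy solution.

Qian, Yu and Zhou [15] proposed POSS, which evolves an archive of subsets that trade off value against size. Following [17], they equip it with an *isolation function* $I$, and two subsets compete only if $I$ takes the same value on them. For constant $I$, they state that POSS attains the guarantee of FR within $2ek^2n$ expected iterations. They conclude that it can do at least as well as FR on every regression instance. With a second choice of $I$, POSS reproduces a dynamic program and solves the Exponential Decay subclass exactly.

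Subsequent theory has mainly supplied upper bounds and examples favorable to Pareto optimization. The ratio $1-1/e$ holds for monotone submodular criteria [5, 2]. For general monotone criteria, the established guarantee uses the minimum of the submodularity ratio over *all* sets of size $k-1$ [14], although the original form is still quoted [16]. A similar guarantee holds for the related MAP-Elites algorithm [10] with a suitable partition of the search space [13]. These results compare worst-case bounds. They do not say whether POSS keeps up on an instance where greedy selection does well.

Since isolation can reproduce a dynamic program, one might expect it to reproduce the simpler greedy algorithm. This paper asks: *is there an isolation function, fixed before the criterion is known, with which POSS is always as good as greedy selection?* The answer is negative.

- For every such $I$, there are monotone submodular instances on which greedy selection is optimal and POSS gets only $1-1/e+\epsilon$ in polynomial time (Theorem 2a). The function $I$ may depend on $n$ and $k$ and take any number of values.
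- For every such $I$, there are monotone instances on which greedy selection is optimal, the Das–Kempe parameter is close to 1, and POSS gets only $\epsilon$ in polynomial time (Theorem 2b).
- For both isolation functions of [15], there are sparse regression instances on which FR is optimal, the same parameter is close to 1, and $n^c$ iterations give only about $(c+2)/k$ (Theorem 3). Thus Theorem 1 of [15] is false as stated.

All three results hold for fixed $k$ and large $n$, and the first two require $k$ to be large in terms of the time exponent and $\epsilon$.

Known lower bounds do not yield these statements. The oracle bound of Nemhauser and Wolsey [12] applies to greedy selection too. Bounds for elitist algorithms [4] restrict the population size, whereas isolation permits an arbitrarily large archive. Our proof rests on a dichotomy: very early in the run, random subsets either multiply until they exhaust the time budget, or occupy the archive positions that greedy selection will need. We borrow planted solutions from [12] and the idea of a hidden path from local search lower bounds [1]. The Poisson coupling [8] and the insertion of a random lineage [9] are standard probabilistic tools.

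Sections 2 and 3 describe the problem and the method. Section 4 treats arbitrary isolation functions, Section 5 treats sparse regression, and Section 6 concludes.

## 2 Subset Selection

### 2.1 The General Problem

**Definition 1** (Subset Selection). *Given $V=\{X_1,\dots,X_n\}$, a monotone criterion $f:2^V\to\mathbb R$ with $f(\emptyset)=0$, and a budget $k$, maximize $f(S)$ subject to $|S|\le k$. The optimal value is denoted by $OPT$.*

Greedy selection starts from $\emptyset$ and, $k$ times, adds a variable with the largest gain. We write $S^G$ for its output.

**Definition 2** (Submodularity Ratio [3]). *For $U\subseteq V$,*
$$\gamma_{U,k}=\min\frac{\sum_{x\in S}\big(f(A\cup\{x\})-f(A)\big)}{f(A\cup S)-f(A)},$$
*where the minimum is over $A\subseteq U$ and $S\subseteq V\setminus A$ with $|S|\le k$ and a positive denominator.*

Clearly $\gamma_{\emptyset,k}\ge\gamma_{S^G,k}$. The analysis of [3] shows that the $j$-th greedy iterate has value at least $(1-(1-\gamma_{S^G,k}/k)^j)\cdot OPT$.

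### 2.2 Sparse Regression

In sparse regression, the $X_i$ and a target $Z$ are random variables with mean 0 and variance 1. The criterion $R^2_{Z,S}$ is the squared norm of the projection of $Z$ onto the span of $S$, with covariance as the inner product. Greedy selection for this criterion is FR.

## 3 The POSS Method

An isolation function is any map $I:2^V\to\mathbb R$, and we call $I(S)$ the *class* of $S$. Algorithm 1 states POSS for maximization. As in the analysis of [15], sets of size at least $2k$ are excluded.

---

**Algorithm 1** POSS

1. Let $P=\{\emptyset\}$.
2. Repeat $T$ times:
   - Choose $S\in P$ uniformly at random. Obtain the offspring $S'$ by flipping the membership of each variable independently with probability $1/n$.
   - Discard $S'$ if $|S'|\ge2k$. Also discard it if some $Y\in P$ of the same class has $|Y|\le|S'|$ and $f(Y)\ge f(S')$, with at least one inequality strict.
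   - Otherwise, remove every $Y\in P$ of the same class with $|Y|\ge|S'|$ and $f(Y)\le f(S')$, and insert $S'$.
3. Return the best member of $P$ of size at most $k$.

---

The empty set always remains in $P$. The update rule also implies the following property.

> **Persistence.** Once a set of size less than $2k$ has been generated, its class always contains an archived set of no larger size and no smaller value.

It is convenient to run POSS in continuous time. Let $\mu(S,S')=n^{-d}(1-1/n)^{n-d}$, where $d=|S\triangle S'|$. For every pair $(S,S')$ with $|S|<2k$, take an independent Poisson process of rate $\mu(S,S')$. A point of this process at time $t$ is an *arrow* $(t,S,S')$. The arrow is *executed* if $S\in P$ just before time $t$, and $S'$ is then processed as an offspring.

Every member of $P$ produces offspring at total rate 1. Hence the executed arrows, in order, are distributed exactly as the iterations of POSS. This description lets us drive runs on different criteria by the same arrows.

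## 4 POSS with an Arbitrary Isolation Function

Throughout this section, asymptotic notation refers to $n\to\infty$ with the other parameters fixed. All estimates are uniform in $I$.

### 4.1 On Hidden-Path Criteria

We first describe criteria that guide greedy selection to a planted solution by small hints. Given an ordering $x_1,\dots,x_n$ of $V$, put
$$S_j=\{x_1,\dots,x_j\},\qquad O=S_k,\qquad h=\lceil n^{1/3}\rceil,\qquad H=S_h.$$
The *hint* of a set is
$$\kappa(S)=\begin{cases}2,& |S\setminus H|\ge2,\\ 1,& S\in\{S_1,\dots,S_k\},\\ 0,&\text{otherwise.}\end{cases}$$
Among the one-element extensions of $S_{j-1}$, for $j\le k$, the set $S_j$ has the unique largest hint. However, almost all sets of size $j\ge2$ have a larger hint than $S_j$.

**Definition 3** (Hidden-Path Criterion). *A criterion $f$ is a hidden-path criterion of depth $L$ if $f(S)=g(|S|,\kappa(S))$ whenever $|S\cap O|\le L$, for a function $g$ satisfying*
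$$g(j,0)<g(j,1)<g(j,2)<g(j+1,0)\quad\text{for all } j.$$

**Theorem 1.** *For every integer $c\ge1$ and every $\epsilon\in(0,1)$, there is an $L$ such that the following holds for every $k\ge L$ and all sufficiently large $n$. Fix any isolation function and any hidden-path criterion of depth $L$, and relabel the variables of the criterion uniformly at random. With probability at least $1-\epsilon$, no set archived by POSS in its first $n^c$ iterations contains more than $L$ elements of $O$.*

We use the constants
$$D=8c+1,\qquad w=3c+1,\qquad m=\lceil 66cDw^D/\epsilon\rceil,\qquad b_i=w(2m)^i,\qquad L=b_D+w.$$
For $1\le i\le D$, the $i$-th *window* is $J_i=\{b_i+1,\dots,b_i+w\}$. Every element of $J_{i+1}$ is at least $m$ times every element of $J_i$. We also put
$$\theta=n^{-1/3},\qquad \sigma=\lfloor n^{1/8}\rfloor,\qquad \tau=\sigma^2.$$

The proof compares POSS with the *neutral run*, which is the run on the criterion $f(S)=|S|$. Call $\chi(S)=(|S|,I(S))$ the *cell* of $S$. An *arrival* is an executed arrow $(t,S,S')$ with $S'\ne S$ and $|S'|<2k$. Its size and cell are those of $S'$.

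In the neutral run, each cell holds at most one set. Every arrival replaces the current occupant of its cell and affects no other cell. In particular, an occupied cell stays occupied.

We need three lemmas. Lemma 1 says that, up to time $\tau$, a change in the archive hardly affects sets of equal or smaller size. The reason is that deleting a variable is much less likely than adding one.

**Lemma 1.** *(a) In the neutral run, the expected sum of $\theta^{|S'|}$ over all arrivals up to time $\tau$ is $o(1)$.*

*(b) Let two neutral runs start from archives that agree outside one cell of size $j$. Drive them by the same arrows for a time at most $\tau$. With probability $1-o(1)$, they have the same arrivals of size at most $j$.*

*Proof.* For $|S|<2k$, the bound $\mu(S,S')\le n^{-|S\triangle S'|}$ gives
$$\sum_{S'\ne S}\mu(S,S')\,\theta^{|S'|-|S|}\le\Big(1+\frac\theta n\Big)^n\Big(1+\frac1{n\theta}\Big)^{2k}-1=:\beta. \tag{1}$$
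Here $\beta=O(\theta)$, so $\beta\tau=o(1)$.

For (a), let $W(t)$ be 1 plus the sum in question up to time $t$. Then $\sum_{S\in P}\theta^{|S|}\le W(t)$. By (1), $\frac{d}{dt}\mathbb E[W]\le\beta\,\mathbb E[W]$. Hence $\mathbb E[W(\tau)]-1\le e^{\beta\tau}-1=o(1)$.

For (b), call an arrow *one-sided* if it is an arrival in exactly one of the runs. Let $W(t)$ be $\theta^j$ plus the sum of $\theta^{|S'|}$ over one-sided arrows up to time $t$. The archives $P$ and $P'$ can differ only in the initial cell and in cells that have received a one-sided arrow. Each such cell contributes at most two sets to $P\triangle P'$. Thus $\sum_{S\in P\triangle P'}\theta^{|S|}\le2W(t)$.

One-sided arrows start in $P\triangle P'$, so (1) gives $\mathbb E[W(\tau)]\le\theta^je^{2\beta\tau}$. A one-sided arrow of size at most $j$ increases $W$ by at least $\theta^j$. By Markov's inequality, such an arrow occurs with probability at most $e^{2\beta\tau}-1=o(1)$. $\square$

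Lemma 2 says that a small part of a random set cannot predict that the set lies in a rarely listed cell. It uses the fact that $I$ sees a set but not the order in which its elements were added.

**Lemma 2.** *Let $\ell\ge m\ell'$ be fixed sizes, and let $K$ be a uniformly random $\ell'$-set. Let $\Lambda$ be a random list of at most $n^c$ cells, arbitrarily correlated with $K$, such that $\Pr[\chi\in\Lambda]=O(n^{-1/32})$ uniformly over cells $\chi$. Given $(K,\Lambda)$, let $S$ be a uniformly random $\ell$-set containing $K$. Then*
$$\Pr[\chi(S)\in\Lambda]\le 33c/m+o(1).$$

*Proof.* Take independent copies $(K^1,\Lambda^1),\dots,(K^m,\Lambda^m)$ and an independent uniformly random $(\ell-m\ell')$-set $R$. Let $\mathcal D$ be the event that $R,K^1,\dots,K^m$ are pairwise disjoint, and let $S^*$ be their union. Then $\Pr[\mathcal D]=1-o(1)$.

By symmetry, $\mathcal D$ is independent of each single pair $(K^u,\Lambda^u)$. Conditional on $\mathcal D$, the triple $(K^u,\Lambda^u,S^*)$ therefore has the law of $(K,\Lambda,S)$. Summing over $u$ gives
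$$m\Pr[\mathcal D]\Pr[\chi(S)\in\Lambda]\le\mathbb E\Big[\max_\chi\big|\{u:\chi\in\Lambda^u\}\big|\Big].$$

Write $p_\chi=\Pr[\chi\in\Lambda]$, so that $\sum_\chi p_\chi\le n^c$. The probability that some cell lies in more than $33c$ of the independent lists is at most
$$2^m\sum_\chi p_\chi^{33c+1}=O\big(n^{c-33c/32}\big)=o(1).$$
The expectation above is thus at most $33c+o(1)$. $\square$

Lemma 3 is the dichotomy described in the introduction. Call the window $J_i$ *blocked* if, in the neutral run, all the cells $\chi(S_j)$ with $j\in J_i$ are occupied at time $\tau$.

**Lemma 3.** *Let the ordering $x_1,\dots,x_n$ be uniformly random and independent of the arrows. With probability at least $1-\epsilon/2-o(1)$, either the neutral run performs more than $n^c$ iterations by time $\tau$, or some window is blocked.*

*Proof.* Fix $\ell_i\in J_i$ for each $i$, and put $\ell_0=0$. Let $\mathcal B$ be the event that, at time $\tau$, at most $n^c$ iterations have been performed and all the cells $\chi(S_{\ell_i})$ are empty. There are $w^D$ choices of $(\ell_1,\dots,\ell_D)$. By the choice of $m$, it suffices to prove that $\Pr[\mathcal B]\le33cD/m+o(1)$.

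*Step 1: restricting to a short period.* Divide $[0,\tau]$ into $\sigma$ periods of length $\sigma$, and put $p=n^{-1/16}$. Given the arrows before a period, we use the following terms.

- A cell is *dormant* if it is empty and receives an arrival during the period with conditional probability at most $p$.
- The period is *calm* if the total number of iterations at its end exceeds $n^c$ with conditional probability at most $p$.

A fixed cell receives its first arrival in at most one period. So the expected number of periods at whose start it is empty but not dormant is at most $1/p$. Similarly, the expected number of periods that start with at most $n^c$ iterations but are not calm is at most $1/p$.

Choose a period uniformly at random. Outside an event of probability $(D+1)/(p\sigma)=o(1)$, the event $\mathcal B$ implies that this period is calm and all the cells $\chi(S_{\ell_i})$ are dormant.

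Now fix a calm period and all the arrows before it. Let $\emptyset=K_0\subset K_1\subset\dots\subset K_D$ be a uniformly random chain with $|K_i|=\ell_i$. Let $Q$ be the probability that $\chi(K_1),\dots,\chi(K_D)$ are all dormant. It remains to prove that
$$Q\le33cD/m+o(1). \tag{2}$$

*Step 2: inserting a lineage.* Let $\omega$ be the Poisson process of arrows in this period, and divide the period into $D$ equal segments. A *lineage of length $i$* is a sequence of arrows $(t_u,Y_{u-1},Y_u)$, $1\le u\le i$, where $Y_0=\emptyset$, $Y_{u-1}\subset Y_u$, $|Y_u|=\ell_u$, and $t_u$ lies in the $u$-th segment. Its arrows need not be executed. Let $N_i$ be the number of lineages of length $i$ in $\omega$, with $N_0=1$.

Given the first $i-1$ segments, each lineage of length $i-1$ has a Poisson number of extensions, with mean
$$a_i=\frac\sigma D\binom{n-\ell_{i-1}}{d}n^{-d}\Big(1-\frac1n\Big)^{n-d}=\Theta(\sigma),\qquad d=\ell_i-\ell_{i-1}.$$
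Thus $\mathbb E[N_i]=a_1\cdots a_i$. These Poisson variables need not be independent, but Cauchy–Schwarz gives $\mathbb E[N_i^2]\le(a_i^2+a_i)\,\mathbb E[N_{i-1}^2]$. For large $n$ we obtain
$$\mathbb E[N_i^2]\le2^i(\mathbb E[N_i])^2. \tag{3}$$

Independently of $\omega$, form a lineage from the random chain $K_0,\dots,K_D$ and independent uniform times $t_u$ in the segments. Let $\pi_i$ consist of its first $i$ arrows, and put $\omega_i=\omega\cup\pi_i$.

We use the multivariate Mecke equation [7, Theorem 4.4]. For a Poisson process $\omega$ of intensity $\nu$ and a measurable $\Phi\ge0$, it states that
$$\mathbb E\sum_{y}\Phi(y,\omega)=\int\mathbb E\big[\Phi(y,\omega\cup y)\big]\,d\nu^i(y),$$
where the sum is over $i$-tuples of distinct points of $\omega$. On lineages, the measure $\nu^i$ is $\mathbb E[N_i]$ times the law of $\pi_i$. Hence
$$\mathbb E\sum_{\text{lineages }\pi\subseteq\omega\text{ of length }i}\Phi(\pi,\omega)=\mathbb E[N_i]\cdot\mathbb E[\Phi(\pi_i,\omega_i)]. \tag{4}$$
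Taking $\Phi$ to be the indicator of $\omega\in\mathcal A$, and using (3) and Cauchy–Schwarz, we get for every event $\mathcal A$
$$\Pr[\omega_i\in\mathcal A]\le2^{D/2}\Pr[\omega\in\mathcal A]^{1/2}. \tag{5}$$

*Step 3: the inserted lineage survives.* Consider the neutral runs driven by $\omega_0,\dots,\omega_D$ until the end of the period. We make three observations.

1. With probability $1-o(1)$, none of these runs exceeds $n^c$ iterations in total. This follows from (5), since the period is calm.

2. Let $\Lambda_i$ list the dormant cells that receive an arrival under $\omega_{i-1}$. If that run exceeds $n^c$ iterations, let $\Lambda_i$ be empty instead. By (5), each cell is listed with probability $O(n^{-1/32})$. Given $K_{i-1}$ and $\Lambda_i$, the set $K_i$ is a uniformly random $\ell_i$-set containing $K_{i-1}$. Lemma 2 gives $\Pr[\chi(K_i)\in\Lambda_i]\le33c/m+o(1)$.

3. The runs under $\omega_{i-1}$ and $\omega_i$ agree before $t_i$. Just after $t_i$ they agree outside $\chi(K_i)$, and from then on both are driven by $\omega$. By Lemma 1(b), with probability $1-o(1)$ they have the same arrivals of size at most $\ell_i$, apart from the $i$-th inserted arrow.

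With probability at least $Q-33cD/m-o(1)$, all the cells $\chi(K_i)$ are dormant, none belongs to its list $\Lambda_i$, and the conclusions of observations 1 and 3 hold for every $i$.

On this event, $\chi(K_i)$ receives no arrival under $\omega_{i-1}$. Apply observation 3 successively for $i,i+1,\dots,D$. It shows that, under $\omega_D$, only the $i$-th inserted arrow can arrive in this cell during the period. Since $K_0=\emptyset$ is always archived, induction on $i$ shows that every inserted arrow is executed and that $K_i$ remains archived until the period ends.

*Step 4: counting survivors.* Call a lineage of length $D$ *solitary* if each of its arrows is executed and is the only arrival in its cell during the period. A solitary lineage is determined by its last arrow, since we can trace the unique arrivals backwards. A run with at most $n^c$ iterations therefore contains at most $n^c$ solitary lineages.

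Apply (4) with $\Phi$ indicating that the lineage is solitary and that the run has at most $n^c$ iterations. By Step 3,
$$Q-33cD/m-o(1)\le\frac{n^c}{\mathbb E[N_D]}=O(n^{c-D/8})=o(1).$$
This proves (2). $\square$

**Proof of Theorem 1.** After the random relabeling, the ordering $x_1,\dots,x_n$ is uniformly random. For $1\le i\le D$, obtain $\kappa_i$ from $\kappa$ by resetting the hints of $S_{b_i+1},\dots,S_k$ to 0. Define $f_i(S)=g(|S|,\kappa_i(S))$ for all $S$. Drive the neutral run and the runs on $f,f_1,\dots,f_D$ by the same arrows. We consider three events.

*Event 1.* Call $S$ *atypical* if $S=S_1$, or if $|S|\ge2$ and $|S\setminus H|\le1$. A fixed singleton is atypical with probability $1/n\le\theta$. A fixed set of size $2\le j<2k$ is atypical with probability at most $j(h/n)^{j-1}=O(\theta^j)$.

The neutral run is independent of the ordering. By Lemma 1(a), with probability $1-o(1)$ it has no atypical arrival up to time $\tau$. On typical sets, each $f_i$ is a strictly increasing function of the size. Hence, on this event, the run on each $f_i$ coincides with the neutral run up to time $\tau$.

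*Event 2.* The criterion $f_i$ depends only on $H$ and $x_1,\dots,x_{b_i}$. Given these and the arrows, $O\setminus S_{b_i}$ is a uniformly random subset of $H\setminus S_{b_i}$ of the prescribed size. Consider the offspring of size less than $2k$ in the first $n^c$ iterations on $f_i$. The probability that one of them contains $w$ elements of $O\setminus S_{b_i}$ is at most
$$n^c\binom{2k}{w}\Big(\frac kh\Big)^w=O(n^{-1/3}).$$
So, with probability $1-o(1)$, this happens for no $i$.

*Event 3.* The conclusion of Lemma 3 holds.

For large $n$, the three events hold together with probability at least $1-\epsilon$. Assume that they do. Let $J_i$ be a blocked window if there is one, and take $i=1$ otherwise.

We prove by induction over the first $n^c$ iterations that the runs on $f$ and $f_i$ have the same archive, and that $f=f_i$ on this archive. Let $S$ be the next offspring, with $|S|<2k$. By Event 2, $|S\cap O|<b_i+w\le L$. Therefore $f(S)=f_i(S)$, unless $S=S_j$ for some $j\in J_i$. When the values agree, both runs make the same update.

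Suppose that $S=S_j$ with $j\in J_i$. This set is atypical, so the current time exceeds $\tau$. The neutral run thus performed at most $n^c$ iterations by time $\tau$, and Event 3 shows that $J_i$ is blocked. At time $\tau$, the cell $\chi(S_j)$ held a typical set, whose value is $g(j,2)$. By persistence, the class of $S_j$ still contains a set of size at most $j$ and value at least $g(j,2)$. Since $f(S_j)=g(j,1)$ and $f_i(S_j)=g(j,0)$, both runs discard $S_j$.

This completes the induction, and every archived set has at most $L$ elements of $O$. $\square$

### 4.2 On Submodular and Weakly Submodular Criteria

We next turn Theorem 1 into approximation bounds.

**Theorem 2.** *Let $c\ge1$ be an integer and $\epsilon\in(0,1)$. For every sufficiently large $k$, all $n$ sufficiently large in terms of $c,\epsilon,k$, and every isolation function, the following criteria exist. On both, greedy selection finds an optimal solution without encountering a tie.*

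*(a) A monotone submodular criterion on which POSS with $T\le n^c$ returns a value at most $(1-1/e+\epsilon)\cdot OPT$ with probability at least $1-\epsilon$.*

*(b) A monotone criterion with $\gamma_{S^G,k}\ge1-\epsilon$ on which POSS with $T\le n^c$ returns a value at most $\epsilon\cdot OPT$ with probability at least $1-\epsilon$.*

*Proof.* Take $L$ from Theorem 1 and $k\ge L+2$. We give two hidden-path criteria of depth $L$. For each, averaging in Theorem 1 yields a fixed labeling under which the output of POSS has at most $L$ elements of $O$ with probability at least $1-\epsilon$.

(a) Put $\rho=1-1/k$ and
$$\psi(a)=\begin{cases}\rho^a,&0\le a\le L,\\ \rho^L\big(1-(a-L)/k\big),&L\le a\le k.\end{cases}$$
For $a=|S\cap O|$ and $b=|S\setminus O|$, let $G(S)=1-\rho^b\psi(a)$. This is a planted function in the style of [12].

Adding an element of $O$ gains $\rho^{b+\min(a,L)}/k$, and adding any other element gains $\rho^b\psi(a)/k$. Both gains are positive and nonincreasing in $a$ and $b$, so $G$ is monotone and submodular. The first gain is at least the second, and is strictly larger when $a>L$. Exchanging elements one at a time shows that $O$ is the unique feasible maximizer of $G$.

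For a small $\eta>0$, define
$$f(S)=G(S)+\eta\Big(1-2^{-|S|}\big(1-\kappa(S)/20\big)\Big).$$
The expression multiplying $\eta$ lies in $[0,1]$. Its gain from adding an element to a $j$-set lies between $0.4\cdot2^{-j}$ and $0.55\cdot2^{-j}$. Since $0.4>0.55/2$, it is monotone and submodular, and hence so is $f$.

When $a\le L$, we have $G(S)=1-\rho^{|S|}$. Thus $f$ is a hidden-path criterion of depth $L$. Among the extensions of $S_{j-1}$, the set $S_j$ maximizes $G$ and has the unique largest hint. Greedy selection therefore returns $O$, which is optimal for small $\eta$.

Finally, $OPT\ge1-L/k$, whereas a feasible set with $a\le L$ has value at most $1-\rho^k+\eta$. Taking $k$ large and $\eta$ small proves (a).

(b) For a small $\eta\in(0,1/4)$, define
$$f(S)=f_0(S)+\eta^2\kappa(S),\qquad f_0(S)=\max\{\min(|S|,L),\,|S\cap O|\}+\eta|S|.$$
This is a monotone hidden-path criterion of depth $L$. Greedy selection again follows $S_1,\dots,S_k$ without ties. The set $O$ is optimal, because the maximum in $f_0$ equals $k$ on $O$ and is at most $k-1$ on every other feasible set.

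Let $A\subseteq O$. If $|A|<L$, each single addition to $A$ gains $1+\eta$ under $f_0$, and adding $s$ elements gains at most $(1+\eta)s$. If $|A|\ge L$, the gains of $f_0$ over $A$ are additive. In both cases, the sum of the single gains is at least the joint gain.

Every nonempty addition gains at least $\eta$ under $f_0$, and the hint changes this gain by at most $2\eta^2$. Hence $\gamma_{O,k}\ge(1-2\eta)/(1+2\eta)$. Also $OPT\ge k$, while a feasible set with at most $L$ elements of $O$ has value at most $L+\eta k+2\eta^2$. Taking $k$ large and $\eta$ small proves (b). $\square$

The constant in part (a) cannot be lowered, since Pareto optimization with constant $I$ attains $1-1/e$ in expected polynomial time on every monotone submodular instance [5, 2]. Thus, among isolation functions independent of the criterion, the best fraction of the greedy value that POSS can guarantee in polynomial time is exactly $1-1/e$.

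The independence assumption is necessary. If $I$ may depend on $f$, it can simply put the greedy iterates in a class of their own. On the other hand, Theorem 1 extends by conditioning to random isolation functions chosen independently of $f$.

## 5 POSS for Sparse Regression

The criteria of Section 4 are not claimed to be regression objectives. We now construct regression instances for the two isolation functions of [15]:
$$I_0(S)=0,\qquad I_{\min}(S)=\min\{i:X_i\in S\},\quad I_{\min}(\emptyset)=0.$$
Here a budget linear in the time exponent suffices.

**Theorem 3.** *Let $c\ge1$ and $k\ge c+3$ be integers, and let $\epsilon>0$. For every $n\ge3k$, there is a sparse regression instance with a nonsingular covariance matrix such that:*

1. *FR returns the unique optimal solution, and $OPT\ge1-\epsilon$;*
2. *$\gamma_{\emptyset,k}\ge\gamma_{S^G,k}\ge1-\epsilon$;*
3. *with either $I_0$ or $I_{\min}$, POSS with $T\le n^c$ returns a set with*
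$$R^2_{Z,S}\le\Big(\frac{c+2}{k}+\epsilon\Big)\cdot OPT,$$
*with probability $1-o(1)$ as $n\to\infty$.*

Call $X_1,\dots,X_k$ the *true* variables and the others *decoys*. The construction in Lemma 4 makes one decoy slightly worse than a true variable, but several decoys slightly better than equally many true variables, until the value of the decoys levels off.

**Lemma 4.** *Let $3\le L<k$, $n\ge3k$ and $0<\eta<1/2$. There are instances with nonsingular covariance matrices, indexed by $\delta>0$, with the following property. For every set $S$ of $a$ true variables and $d\le2k$ decoys, as $\delta\to0$,*
$$k(1+4\eta)\,R^2_{Z,S}\ \longrightarrow\ F(a,d):=\max\{a,\min(a+d,L)\}+2\eta d-3\eta\,\mathbf 1[d\ge1,\ a<L].$$

*Proof.* We work with vectors, which become random variables when an orthonormal basis is identified with independent standard Gaussians. Take orthonormal vectors
$$u_1,\dots,u_k,\qquad u'_1,\dots,u'_L,\qquad v_{L+1},\dots,v_{n-k},$$
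and put
$$z=\sum_{r=1}^ku_r+\sqrt{2\eta}\,\Big(\sum_{r=1}^Lu'_r+\sum_{i=L+1}^{2k}v_i\Big).$$
Then $\|z\|^2=k(1+4\eta)$. The projection of $z$ onto each plane $E_r=\operatorname{span}(u_r,u'_r)$ has squared norm $1+2\eta$.

For $1\le i\le L$, choose a unit vector $v_i\in E_{L+1-i}$ with
$$\langle z,v_1\rangle^2=1-\eta,\qquad \langle z,v_i\rangle^2=1+2\eta\quad(2\le i\le L).$$
Neither value equals 1, so $v_i$ is not parallel to $u_{L+1-i}$. Hence $u_1,\dots,u_k,v_1,\dots,v_{n-k}$ are linearly independent.

Let $Z$ be the normalization of $z$. Let $X_t$ be the normalization of
$$\sum_{r=1}^k(\delta t)^{r-1}u_r\quad\text{if }t\le k,\qquad\qquad\sum_{i=1}^{n-k}(\delta t)^{i-1}v_i\quad\text{if }t>k.$$
Vandermonde matrices with distinct nodes are invertible, so the $X_t$ are linearly independent.

For the same reason, any $a$ true variables have linear combinations of the form $\delta^{r-1}u_r+O(\delta^a)$ for $r=1,\dots,a$. Dividing by $\delta^{r-1}$ gives vectors that converge to $u_1,\dots,u_a$. The same argument applies to decoys. Thus the span of $S$ converges to $\operatorname{span}(u_1,\dots,u_a,v_1,\dots,v_d)$.

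The vectors $u_1,\dots,u_a$ contribute $a$ to the squared projection of $z$. If $i\le L-a$, then $v_i$ enters a new plane and adds $1+2\eta$, or $1-\eta$ when $i=1$. If $i>L-a$, then $v_i$ either completes a plane or has $i>L$, and it adds $2\eta$. These contributions sum to $F(a,d)$. $\square$

**Proof of Theorem 3.** Apply Lemma 4 with $L=c+2$ and $\eta<\min\{\epsilon/5,1/(2k)\}$. For each $n$, only finitely many strict inequalities are used below. We choose $\delta$ small enough to preserve all of them.

*FR and the optimum.* From $a<k$ true variables, another true variable gains 1 in $F$. A decoy gains $1-\eta$ if $a<L$, and $2\eta$ otherwise. FR therefore selects all the true variables. Their value is $F(k,0)=k$, while every other feasible set has $F\le k-1+2\eta k<k$. Since $1/(1+4\eta)>1-\epsilon$, statement 1 follows.

*The submodularity ratio.* Start from $a$ true variables. If $a\ge L$, all further gains in $F$ are positive and additive. If $a<L$, every single gain is at least $1-\eta$, and adding $s\ge1$ variables gives a positive gain of at most $(1+2\eta)s$. Each ratio in Definition 2 therefore converges to at least $(1-\eta)/(1+2\eta)>1-\epsilon$. This proves statement 2.

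*The archive becomes blocked.* For sets of size $j\ge3$ with $a\le L$ true variables,
$$F(a,j-a)=\min(j,L)+2\eta(j-a)-3\eta\,\mathbf 1[a<\min(j,L)].$$
Consequently,
$$F(0,j)>F(1,j-1)>F(a,j-a)\qquad\text{for }2\le a\le\min(j,L). \tag{6}$$

Use continuous time, and put $t_0=2n^{2/3}$. Under either isolation function, the archive has $O(n)$ members, of which $O(1)$ contain a true variable. Until an offspring with at least two true variables first appears, such offspring are generated at rate
$$O(1)\cdot k/n+O(n)\cdot(k/n)^2=O(1/n).$$
With probability $1-o(1)$, none appears by time $t_0$.

We claim that, with probability $1-o(1)$, the following also holds by time $t_0$. For each size $3\le j<2k$ and each class that contains sets with true variables, a $j$-set of that class with at most one true variable has been generated.

- For $I_0$, the empty set produces a set of $j$ decoys at rate $\Omega(1)$, which proves the claim.
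- For $I_{\min}$, the relevant classes are $1,\dots,k$. Every generated singleton is archived permanently, since it is the unique smallest set in its class. With probability $1-o(1)$, the empty set has produced $\Omega(n^{2/3})$ distinct decoy singletons by time $t_0/2$. For given $i\le k$ and $j$, each of them produces a set consisting of $X_i$ and $j-1$ decoys at rate $\Omega(1/n)$. The total rate is $\Omega(n^{-1/3})$, so the remaining time $t_0/2$ suffices for all pairs $(i,j)$ with probability $1-o(1)$.

*Escaping is slow.* On these events, persistence and (6) show that, after time $t_0$, every offspring of size at least 3 with between 2 and $L$ true variables is discarded. Every archived set thus has at most two true variables until an offspring with more than $L$ appears.

Producing such an offspring requires flipping at least $L-1=c+1$ true variables in one iteration. This has probability at most $(k/n)^{c+1}$, so its probability over $n^c$ iterations is $o(1)$. Otherwise the output has $F\le L+2\eta k$, and statement 3 follows. $\square$

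For $c=2$, $k=10$ and small $\epsilon$, POSS remains below $0.41\cdot OPT$ for $n^2$ iterations with probability $1-o(1)$. Theorem 1 of [15] would give $(1-e^{-\gamma_{\emptyset,k}})\cdot OPT>0.6\cdot OPT$ within $200en$ expected iterations, so that theorem is false.

The gap lies in Lemma 1 of [15]. Its proof applies $\gamma_{\emptyset,k}$ to the residuals of the variables after regression on the current set $S$, a step that requires $\gamma_{S,k}$ instead. In our instance, every addition to a set of $L$ decoys gains at most $2\eta$ in $F$. The guarantee of [14], which minimizes over all sets, is unaffected, as is the Exponential Decay theorem of [15].

The bound in Theorem 3 is nearly tight. With $I_0$, an iteration produces the $c$-th FR iterate directly from $\emptyset$ with probability at least $1/(2ekn^c)$. So POSS always attains the ratio $1-(1-\gamma_{S^G,k}/k)^c$ within $2ekn^c$ expected iterations. This is about $c/k$ when $\gamma_{S^G,k}=1$ and $k\gg c$.

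## 6 Conclusion

We asked whether an isolation function can make POSS as good as greedy selection on every instance. No function chosen independently of the criterion achieves this in polynomial time. For monotone submodular criteria, the best guaranteed fraction of the greedy value is exactly $1-1/e$. For general monotone criteria, no constant fraction is guaranteed, even when the Das–Kempe parameter is close to 1. With the two isolation functions of [15], the same failure occurs in sparse regression.

The remedy is inexpensive. If the archive is initialized with the greedy iterates, at a cost of $O(kn)$ evaluations, persistence ensures that POSS is at least as good as greedy selection on every instance.

Two questions remain open. Our proof for arbitrary isolation functions uses $L=c^{O(c^2)}$ for fixed $\epsilon$, and we do not know whether $L=O(c)$ suffices. We also do not know whether the regression result extends to every isolation function, or how large the gap can be on well-conditioned designs, since the instances of Lemma 4 are nearly singular.

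## References

[1] D. Aldous. Minimization algorithms and random walk on the $d$-cube. *Annals of Probability*, 11(2), 1983.

[2] V. G. Crawford. Faster guarantees of evolutionary algorithms for maximization of monotone submodular functions. In *IJCAI*, 2021. arXiv:1908.01230.

[3] A. Das and D. Kempe. Submodular meets spectral: Greedy algorithms for subset selection, sparse approximation and dictionary selection. In *ICML*, 2011.

[4] C. Doerr and J. Lengler. Introducing elitist black-box models: When does elitist behavior weaken the performance of evolutionary algorithms? *Evolutionary Computation*, 25(4), 2017.

[5] T. Friedrich and F. Neumann. Maximizing submodular functions under matroid constraints by evolutionary algorithms. *Evolutionary Computation*, 23(4), 2015.

[6] J. F. C. Kingman. *Poisson Processes*. Oxford University Press, 1993.

[7] G. Last and M. Penrose. *Lectures on the Poisson Process*. Cambridge University Press, 2017.

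[8] T. M. Liggett. *Interacting Particle Systems*. Springer, 1985.

[9] R. Lyons, R. Pemantle, and Y. Peres. Conceptual proofs of $L\log L$ criteria for mean behavior of branching processes. *Annals of Probability*, 23(3), 1995.

[10] J.-B. Mouret and J. Clune. Illuminating search spaces by mapping elites. arXiv:1504.04909, 2015.

[11] G. L. Nemhauser, L. A. Wolsey, and M. L. Fisher. An analysis of approximations for maximizing submodular set functions—I. *Mathematical Programming*, 14, 1978.

[12] G. L. Nemhauser and L. A. Wolsey. Best algorithms for approximating the maximum of a submodular set function. *Mathematics of Operations Research*, 3(3), 1978.

[13] C. Qian, K. Xue, and R.-J. Wang. Quality-diversity algorithms can provably be helpful for optimization. In *IJCAI*, 2024.

[14] C. Qian, Y. Yu, K. Tang, X. Yao, and Z.-H. Zhou. Maximizing submodular or monotone approximately submodular functions by multi-objective evolutionary algorithms. *Artificial Intelligence*, 275, 2019.

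[15] C. Qian, Y. Yu, and Z.-H. Zhou. Subset selection by Pareto optimization. In *NIPS*, 2015.

[16] Pareto optimization with robust evaluation for noisy subset selection. arXiv:2501.06813, 2025.

[17] Y. Yu, X. Yao, and Z.-H. Zhou. On the approximation ability of evolutionary optimization with application to minimum set cover. *Artificial Intelligence*, 180–181, 2012.
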